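# Exact Quantization of Stochastic Convex Problems: Polyhedra and Quadrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forcier, Gaubert and Leclère showed that the random cost of a stochastic linear problem can be replaced by finitely many scenarios without changing the expected cost-to-go function. We determine how far this extends to convex problems. Let $K\subset\mathbb R^d$ be closed and convex, with nonempty interior and no line. Let the recourse sets be bounded parallel $m$-dimensional sections of $K$, where $2\le m\le d-1$, and $m\le d-2$ if $K$ is unbounded. If $K$ is a polyhedron or a convex quadric, every integrable linear cost has an exact quantization. For every other $K$ and almost every direction of the sections, a Baire-generic cost density has none. No smoothness is assumed. We also show that, among finite superlinear convex objectives, only quadratic ones can be exactly quantized for all linear constraints and all suitably integrable costs. The underlying geometric result is that, in dimension at least three, polytopes and ellipsoids are the only convex bodies whose parallel hyperplane sections, in every direction, span a finite-dimensional space under Minkowski addition.

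## 1 Introduction

### 1.1 Stochastic convex problems with random linear cost

Consider the expected cost-to-go function

$$
V(b):=\mathbb E\left[\begin{array}{rl}\min\limits_{y\in\mathbb R^d}& f(y)+\mathbf c^\top y\\ \text{s.t.}& By=b\end{array}\right],\qquad b\in B(\operatorname{dom}f),
$$

where $f$ is closed and convex and $\mathbf c$ is random. In a two-stage problem, $b$ is an affine function of the first-stage decision. The matrix $B$ matters only through $L:=\ker B$, and $m:=\dim L$ is the *recourse dimension*.

We study two settings.

- **(C) Convex constraints.** Here $f$ is the indicator function of a closed convex set $K\subset\mathbb R^d$ with nonempty interior and no line. The subspace $L$ is *admissible* if $L\cap\operatorname{rec}K=\{0\}$, that is, if the fibers $K\cap(z+L)$ are bounded. We set $\omega(c):=1+\|c\|$.
- **(O) Convex objective.** Here $f$ is finite and superlinear, that is, $f(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Every $L$ is admissible. We set $\omega(c):=1+\|c\|+|f^*(-c)|$, where $f^*$ is the Fenchel conjugate.

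A cost is *admissible* if $\mathbb E[\omega(\mathbf c)]<\infty$. We denote by $\mathcal D$ the complete metric space of probability densities in $L^1(\omega(c)\,dc)$.

**Definition 1.1.** An *exact quantization* of $\mathbf c$ is a finitely supported cost $\check{\mathbf c}$ that gives the same function $V$ on all of $B(\operatorname{dom}f)$.

When $K$ is a polyhedron, every admissible cost has an exact quantization [3]. We ask which other convex problems have this property.

### 1.2 Main results

Call $K$ a *convex quadric* if its interior is a connected component of $\{\Phi<0\}$ for a polynomial $\Phi$ of degree two. Ellipsoids, solid paraboloids and the Lorentz cone are examples. "Almost every" refers to the invariant measure on the Grassmannian.

**Theorem 1.2 (Convex constraints).** *In setting (C), let $2\le m\le d-1$, with $m\le d-2$ if $K$ is unbounded.*

1. *If $K$ is a polyhedron or a convex quadric, then for every admissible $L$, every admissible cost has an exact quantization. For a convex quadric, two scenarios suffice.*
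2. *Otherwise, for almost every admissible $L$ of dimension $m$, the support functions of the fibers span an infinite-dimensional space, and the densities that have an exact quantization form a meagre subset of $\mathcal D$.*

Both restrictions on $m$ are needed. Parallel segments are homothetic, and so are bounded parallel hyperplane sections of any cone.

**Corollary 1.3 (Conic programming).** *Let $K$ be a closed, pointed, full-dimensional convex cone, and let $2\le m\le d-2$. The second conclusion of Theorem 1.2 holds unless $K$ is polyhedral or linearly isomorphic to the Lorentz cone. In particular, it holds for positive semidefinite cones of order at least three, and for every nonpolyhedral product of two or more nonzero cones.*

**Theorem 1.4 (Convex objectives).** *In setting (O), let $1\le m\le d-1$. If $f$ is a quadratic polynomial, then for every $L$, every admissible cost has an exact quantization with two scenarios. Otherwise, for almost every $L$ of dimension $m$, the densities that have an exact quantization form a meagre subset of $\mathcal D$.*

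The negative statements concern generic densities. They do not decide the case of one prescribed distribution, such as the standard Gaussian.

### 1.3 Earlier and new results

The polyhedral case of Theorem 1.2(1), with its multistage extension, is due to Forcier, Gaubert and Leclère [3]. It is closely related to the basis decomposition theorem of Walkup and Wets [13] and to the fiber polytopes of Billera and Sturmfels [1]. Later work on adaptive partitions [4] and on complexity [2] concerns linear recourse. Mathis and Meroni [7] studied Minkowski integrals of the fibers of general convex bodies.

For quadratic objectives, the positive statement is a form of the certainty equivalence of Simon [10] and Theil [12]. The case of quadrics is an equally elementary computation.

The new results are the converses. Classical theorems characterize polytopes by their sections or projections [5], and ellipsoids by the homothety of their parallel sections (see the survey [11]). Our hypothesis prescribes neither the shape of the sections nor the dimension of the space they span, and it singles out both families at once. Besides standard convex analysis [9], we use two classical theorems, due to Klee and to Maschke, which are stated where needed.

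### 1.4 Contents

Section 2 reduces exact quantization to the finiteness of a rank. Section 3, the core of the paper, classifies convex functions of two variables that have finite rank in uncountably many directions. Section 4 deduces the main results. Section 5 treats multistage problems.

## 2 Exact quantization is equivalent to finite rank

For $z\in\operatorname{dom}f$, set
$$h_L(z,c):=\max_{y\in z+L}\big(c^\top y-f(y)\big),\qquad\text{so that}\qquad V(Bz)=-\mathbb E\big[h_L(z,-\mathbf c)\big].$$
In setting (C), $h_L(z,\cdot)$ is the support function of the fiber through $z$. In both settings, $|h_L(z,-c)|\le C_z\,\omega(c)$ for some constant $C_z$.

The *rank* of a kernel $k(u,v)$ is the dimension of the span of the functions $k(u,\cdot)$. Equivalently, it is the largest order of a nonzero minor. A kernel of finite rank $n$ factors as
$$k(u,v)=\sum_{i=1}^n a_i(u)\,k(u_i,v),\tag{2.1}$$
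where the $a_i$ are linearly independent linear combinations of functions $k(\cdot,v_j)$. Sums and products of kernels of finite rank have finite rank.

Let $\operatorname{rk}(L)$ be the rank of $h_L$ on $\operatorname{int}(\operatorname{dom}f)\times\mathbb R^d$. For interior $z$, the value $h_L(z,c)$ is continuous in $L$. Hence
$$\mathcal G_r:=\{L:\ \dim L=m,\ \operatorname{rk}(L)\le r\}$$
is closed in the open set of admissible subspaces.

**Proposition 2.1.** *Let $L$ be admissible. If $\operatorname{rk}(L)=r<\infty$, every admissible cost has an exact quantization with at most $r+1$ scenarios. If $\operatorname{rk}(L)=\infty$, the densities that have an exact quantization are meagre in $\mathcal D$.*

*Proof.* Suppose the rank is $r$, and factor $h_L$ as in (2.1). In setting (C), the identity extends to $z\in\partial K$ by taking limits along segments, since $h_L(\cdot,c)$ is concave and upper semicontinuous. So $V$ depends only on the expectation of $(h_L(z_i,-\mathbf c))_{i\le r}$. This expectation lies in the convex hull of the values of the vector, and Carathéodory's theorem gives $r+1$ scenarios.

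Suppose the rank is infinite, and write $V_\rho$ for the function associated with $\rho\in\mathcal D$. The $V_\rho$ span an infinite-dimensional space, since the function associated with any deterministic cost is a pointwise limit of them. Let $\mathcal D_k$ be the set of densities that have an exact quantization with at most $k$ atoms, each of norm at most $k$. It is closed, by compactness of the set of atoms and weights.

Fix $\rho_0\in\mathcal D$ and $n>k(d+1)$. Choose $\rho_1,\dots,\rho_n$ and $b_1,\dots,b_n$ such that the matrix $\big(V_{\rho_j}(b_i)-V_{\rho_0}(b_i)\big)$ is invertible. For $\rho=\rho_0+\sum_j\varepsilon_j(\rho_j-\rho_0)$ with small $\varepsilon_j>0$, the vectors $(V_\rho(b_i))_i$ fill an open subset of $\mathbb R^n$. The vectors that come from $\mathcal D_k$ lie in a Lipschitz image of a subset of $\mathbb R^{k(d+1)}$, which is a null set. So $\mathcal D_k$ has empty interior. ∎

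**Proposition 2.2.** *For polyhedra, convex quadrics and quadratic objectives, every admissible $L$ has finite rank. In the last two cases, two scenarios suffice.*

*Proof.* If $K=\{y:Gy\le g\}$, each normal cone of each fiber is generated by $L^\perp$ and some rows of $G$. So all the functions $h_L(z,\cdot)$ are linear on the cones of one finite fan.

Let $K$ be a convex quadric, and use coordinates $(x,y)\in L^\perp\times L$. Take a line parallel to $L$ through an interior point. On it, $\Phi$ is negative between two zeros. Hence the quadratic part $S$ of $\Phi$ on $L$ is positive definite, and the fibers have the form
$$\{y:(y-\bar y(x))^\top S(y-\bar y(x))\le\kappa(x)\}.\tag{2.2}$$
Their support functions are $c^\top(x,\bar y(x))+\sqrt{\kappa(x)}\,\psi(c)$, where $\psi(c)=(c_L^\top S^{-1}c_L)^{1/2}$ and $c_L$ is the component of $c$ in $L$.

For a quadratic objective, $h_L(z,\cdot)$ is an affine function plus a convex quadratic form $\psi$ that does not depend on $z$.

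In both cases the rank is finite, and $V$ depends only on $\bar c=\mathbb E[\mathbf c]$ and $\mathbb E[\psi(\mathbf c)]$. By Jensen's inequality and the intermediate value theorem, two equally likely scenarios $\bar c\pm v$ match both quantities. ∎

**Illustrative example.** Take the fibers $\{y\in\mathbb R^2:\|y\|_2\le1,\ y_1\le x\}$ for $|x|<1$. Let $h(x,\theta)$ be their support function at $(\cos\theta,\sin\theta)$. Then $1-h(x,\theta)$ vanishes exactly when $\cos\theta\le x$. This kernel has nonsingular triangular submatrices of every order, so the rank is infinite.

This argument uses a corner that moves with $x$. A general convex set may have no corners at all, or a dense set of them.

## 3 Finite rank is rigid in the plane

In this section, $f:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ is any closed convex function such that $\Omega:=\operatorname{int}(\operatorname{dom}f)$ is nonempty and $f^*$ is finite everywhere. The rank is defined as above.

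A *face* is a set $\partial f^*(\xi)$ with $\xi\in\mathbb R^2$. A *cell* is a set $\partial f(z)$ with $z\in\Omega$. Both are compact and convex, and $f$ is affine on each face.

**Theorem 3.1.** *Suppose that $\operatorname{rk}(\mathbb Re)\le r$ for uncountably many directions $e$. Then one of the following holds.*

- *(a) There are at most $2r^2$ two-dimensional faces, and they cover $\Omega$.*
- *(b) $f$ is a quadratic polynomial with positive definite Hessian.*
- *(c) The graph of $f$ is the lower half of an ellipsoid.*

We call these directions *good*. We are free to discard countably many of them at any point.

Given a good $e$, choose linear coordinates $z=(x,y)$ with $e=(0,1)$, and dual coordinates $\xi=(p,q)$. Let $I_e$ be the projection of $\Omega$ on the $x$-axis. The kernel
$$h(x,q):=\max_y\big(qy-f(x,y)\big),\qquad (x,q)\in I_e\times\mathbb R,$$
is finite, concave in $x$, convex in $q$, and of rank at most $r$. For $x\in I_e$, partial conjugation [9, §37] gives
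$$(p,q)\in\partial f(x,y)\iff y\in\partial_qh(x,q)\ \text{ and }\ p\in\partial_x(-h)(x,q).\tag{3.1}$$

### 3.1 There are few faces and few cells

**Lemma 3.2.** *There are at most countably many faces and cells of dimension one. There are at most $2r^2$ faces and at most $2r^2$ cells of dimension two.*

*Proof.* Nonzero functions or measures on an interval are linearly independent if their supports have distinct left endpoints. So, in a space of dimension at most $r$, these endpoints take at most $r$ values. The same holds for right endpoints.

*Faces of dimension one.* If there are uncountably many, some sequence of distinct ones $F_k=\partial f^*(p_k,q_k)$ converges to a nondegenerate segment. Choose a good $e$ that is not parallel to the limit and for which distinct endpoints of the $F_k$ have distinct abscissas.

The projections $[\alpha_k,\beta_k]$ of the $F_k$ are then distinct, and for large $k$ their interiors contain a common point $\bar x$. By (3.1), $(\alpha_k,\beta_k)$ is the largest open subinterval of $I_e$ around $\bar x$ on which $h(\cdot,q_k)$ is affine. Apply the observation above to the measures $\partial_x^2h(\cdot,q_k)$, restricted to either side of $\bar x$. It shows that $\alpha_k$ and $\beta_k$ each take at most $r+1$ values, a contradiction.

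*Faces of dimension two.* These have disjoint interiors, so there are at most countably many. Choose a good $e$ such that:

- no one-dimensional face is parallel to $e$;
- distinct two-dimensional faces $F=\partial f^*(p_F,q_F)$ have distinct $q_F$;
- each such face has a unique leftmost point, two leftmost points with the same abscissa coincide, and likewise for rightmost points.

Only countably many directions are excluded. For the last condition, note that distinct unique support points at the same level give a simple, hence isolated, zero of a difference of two support functions on the circle.

Let $\ell_F(x)$ be the length of $\partial_qh(x,q_F)$. It is a limit of difference quotients, so it belongs to the span of the functions $h(\cdot,q)$. If $\ell_F(x)>0$, then by (3.1) some face $\partial f^*(p,q_F)$ contains a segment parallel to $e$ at abscissa $x$, and this face must be $F$. Conversely, $\ell_F>0$ in the interior of the projection of $F$. So these projections form at most $r^2$ distinct intervals.

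Faces with the same projection share a segment. At most two planar convex bodies with disjoint interiors can do so. This gives the bound $2r^2$.

*Cells.* The relation (3.1) is symmetric, so the same arguments apply with $x$ and $q$ exchanged. One point needs care. In the second argument, (3.1) may produce a segment with constant $q$ inside $\partial f(x,y)$, where $x\in I_e$ but $(x,y)\in\partial\Omega$. That subdifferential also contains a ray normal to $\Omega$, along which $q$ varies because $x\in I_e$. So it is two-dimensional. It therefore suffices to choose $e$ so that all the countably many points with a two-dimensional subdifferential have distinct abscissas. ∎

From now on, **assume that (a) fails**. By Lemma 3.2, some open disc $W\subset\Omega$ meets no two-dimensional face and contains no point with a two-dimensional cell. Discard the directions that are parallel to a one-dimensional face or to a segment of $\partial\Omega$, and those orthogonal to a one-dimensional cell. Set
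$$\Gamma:=\{(z,\xi):z\in W,\ \xi\in\partial f(z)\}.$$

### 3.2 The level curves of directional derivatives are transversal

Fix a good $e$. At a point of $\Gamma$, both subdifferentials on the right of (3.1) are singletons, by the choice of $W$ and of the directions. Partial subdifferentials of a finite concave-convex function are locally bounded and upper semicontinuous [9, §35]. So $(x,q)$ maps $\Gamma$ homeomorphically onto an open set, with inverse given by
$$y=h_q(x,q),\qquad p=-h_x(x,q).$$
We call this map the *chart* of $e$.

On each open rectangle of the chart, (2.1) gives
$$h(x,q)=a(x)^\top\varphi(q),\tag{3.2}$$
where $a$ and $\varphi$ are $C^1$ and each $\varphi_i$ is convex. In particular, the mixed derivative
$$s:=h_{xq}=a'(x)^\top\varphi'(q)$$
exists and is continuous. It involves only first derivatives of the factors, and this is the source of the regularity below.

The curves $x\mapsto(x,h_q(x,q))$, on which $q=e^\top\xi$ is constant, are called the *leaves* of $e$. They are $C^1$, with tangent $\tau=(1,s)$. Dually, when $x$ is fixed, $\xi$ describes a $C^1$ curve with tangent $(-s,1)$, which is orthogonal to $\tau$.

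**Lemma 3.3.** *The tangent fields of two distinct good directions are linearly independent on a dense open subset of $\Gamma$.*

*Proof.* Take the two directions as coordinate axes. The second chart is $(y,p)$. In it, $x=\tilde h_p(y,p)$ and the tangent field is $(\tilde s,1)$, where $\tilde s=\tilde h_{yp}$. Suppose that $s\tilde s=1$ on a rectangle $I\times J$ of the first chart.

By Lemma 3.2, the set $\Xi$ of those $\xi$ whose face is not a point is countable. The function $p(\cdot,q)$ is nondecreasing, and if it is constant on an interval then $(p,q)\in\Xi$. So it is strictly increasing for all but countably many $q$.

Let $P\subset\mathbb R$ be a countable dense set that avoids the first coordinates of $\Xi$. For $p_0\in P$, the level set $\{p=p_0\}$ in $I\times J$ is the graph of a continuous function $x(q)$ on an open subset of $J$. Along this graph, $y$ is continuous, and it is nondecreasing because $\partial f$ is monotone. We have $x=\tilde h_p(y,p_0)$ and $y=a(x)^\top\varphi'(q)$. The calculus of continuous functions of locally bounded variation gives
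$$dx=\tilde s\,dy,\qquad dy=s\,dx+a(x)^\top d\varphi'.$$
Hence $a(x(q))^\top d\varphi'(q)=0$.

Write $d\varphi'=w\,d\mu$, with $\|w\|=1$ and $\mu\ge0$ nonatomic. For $\mu$-almost every $q$, we get $a(x)^\top w(q)=0$ whenever $p(x,q)\in P$, and these $x$ are dense in $I$. Since the $a_i$ are continuous and linearly independent, this forces $\mu=0$.

So $y$ depends only on $x$. The cell at $(x,y(x))$ is then a segment containing all the points $(p(x,q),q)$ with $q\in J$. These segments are distinct for distinct $x\in I$, which contradicts Lemma 3.2. ∎

### 3.3 The function is smooth on an open set

**Lemma 3.4.** *On some nonempty open set, $f$ is $C^\infty$ with positive definite Hessian.*

*Proof.* Choose three good directions. Normalize them and the coordinates so that their leaves are the level curves of $q$, $p$ and $p+q$. By Lemma 3.3, their tangent fields $\tau_1=(1,s)$, $\tau_2$, $\tau_3$ are pairwise independent on a nonempty open set $\Gamma'\subset\Gamma$.

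*Step 1: $f$ is $C^1$.* Suppose $(z,\xi)\in\Gamma'$ and $\partial f(z)$ is a segment. Along this segment $z$ is fixed, so the segment is orthogonal to every $\tau_i$. This is impossible. Hence $\partial f(z)=\{\xi\}$. By upper semicontinuity of $\partial f$, the set $\Gamma'$ is the graph of $\nabla f$ over an open set. We now regard $p$, $q$ and the $\tau_i$ as continuous functions of $z$.

*Step 2: an identity between second derivatives.* We use the following fact, for $i\ne j$.

> (∗) As $z\to z_0$, the $\tau_j$-leaf through $z$ meets the $\tau_i$-leaf through $z_0$ at a point $z_0+\Pi_{ij}(z-z_0)+o(\|z-z_0\|)$. Here $\Pi_{ij}$ is the projection onto $\mathbb R\tau_i(z_0)$ along $\tau_j(z_0)$.

Indeed, take $\tau_i(z_0)$ and $\tau_j(z_0)$ as axes. Near $z_0$, the two leaves are graphs over these axes with slopes $o(1)$.

Let $z$ lie on the $\tau_1$-leaf through $z_0$. Follow its $\tau_2$-leaf to the point $z'$ on the $\tau_3$-leaf through $z_0$. Then
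$$p(z)-p(z_0)=p(z')-p(z_0)=-\big(q(z')-q(z_0)\big).$$
If $q$ is differentiable at $z_0$, its gradient there is $q_y\,(-s,1)$. So $h_{xx}$ exists at the corresponding point, and
$$h_{xx}=\Theta\,q_y,\qquad \Theta:=(-s,1)^\top\Pi_{32}\tau_1.\tag{3.3}$$
The factor $\Theta$ is a smooth function of $\tau_1,\tau_2,\tau_3$.

*Step 3: $f$ is $C^2$ on an open set.* Among the rectangles of the first chart that lie in $\Gamma'$, choose one on which $h$ has minimal rank. The functions $a_i$ in (3.2) are then linearly independent on every subinterval.

Both $q$ and $\varphi'$ are Lipschitz functions of the parameter $\zeta:=q+\sum_i\varphi_i'(q)$. By Step 1, $y$ is strictly increasing in $q$, so $\varphi'$ is constant on no interval. Thus, for a dense set of levels $q_0$, both functions are differentiable in $\zeta$ and $w:=d\varphi'/d\zeta\neq0$.

At such a level, $a(x)^\top w\ne0$ on a dense open set of $x$. At those points, the homeomorphism $(x,\zeta)\mapsto(x,a(x)^\top\varphi')$ has an invertible derivative. Hence $q$ is differentiable in $z$, with
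$$q_y=\frac{dq/d\zeta}{a(x)^\top w}.$$
By (3.3), $h(\cdot,q_0)$ is $C^2$ on that dense open set.

Choose finitely many such levels whose vectors $\varphi(q_0)$ form a basis. Then $a$ is $C^2$ on some interval, so $h_{xx}$ is continuous on a smaller rectangle. There, $p$ has a continuous derivative along the $\tau_1$-leaves and is constant along the $\tau_2$-leaves. By (∗), $p$ is $C^1$, with
$$\nabla p^\top\tau_1=-h_{xx},\qquad \nabla p^\top\tau_2=0.\tag{3.4}$$
Repeat the argument inside this region with the axes exchanged. Then $q$ is also $C^1$ on a smaller open set.

On that set $f$ is not affine, so its Hessian is nonzero somewhere. The Hessian cannot be $\eta\eta^\top$ with $\eta\ne0$. If it were, at least two of $\nabla q$, $\nabla p$, $\nabla(p+q)$ would be nonzero multiples of $\eta$, and two of the $\tau_i$ would be parallel. So the Hessian is positive definite on a nonempty open set $W'$.

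*Step 4: $f$ is $C^\infty$ on $W'$.* Suppose $f\in C^k(W')$ with $k\ge2$. The three charts are $C^{k-1}$ diffeomorphisms, and their kernels and factors are $C^k$. So the $\tau_i$ and $\Theta$ are $C^{k-1}$.

On any rectangle, (3.3) reads $h_{xx}=\Theta/h_{qq}$. For fixed $q_0$, the denominator $h_{qq}(\cdot,q_0)=a^\top\varphi''(q_0)$ is positive and $C^k$. Hence each $h(\cdot,q_0)$ is $C^{k+1}$, and so is $a$. Therefore $h_{xx}=a''^\top\varphi$ is $C^{k-1}$, and (3.4) shows that $\nabla p$ is $C^{k-1}$. The same holds for $\nabla q$. Thus $f\in C^{k+1}(W')$. ∎

### 3.4 The smooth part lies on a quadric

We use **Maschke's theorem** [6, 8]. Let $f$ be $C^\infty$ with positive definite Hessian on a disc. If, at every point, the quadratic form $D^2f(e,e)$ divides the cubic form $D^3f(e,e,e)$, then the graph of $f$ lies on a quadric surface.

**Lemma 3.5.** *Over any disc in $W'$, the graph of $f$ lies on a quadric.*

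*Proof.* Take any point of the disc as the origin, and put $e_\lambda=(\lambda,1)$. Consider the Taylor series
$$G_\lambda(t,y):=e_\lambda^\top\big(\nabla f(t+\lambda y,y)-\nabla f(0)\big)=\varepsilon y+\beta t+\gamma y^2+\cdots.$$
Its coefficients are polynomials in $\lambda$, and
$$\varepsilon=D^2f(e_\lambda,e_\lambda),\qquad\beta=D^2f\big(e_\lambda,(1,0)\big),\qquad\gamma=\tfrac12D^3f(e_\lambda,e_\lambda,e_\lambda).$$
Let $y=Y_\lambda(t,\theta)$ solve $G_\lambda=\theta$. If $e_\lambda$ is good, then $Y_\lambda$ is the function $h_q$ of its chart, up to a translation of the argument. So its matrix of Taylor coefficients has rank at most $r$.

Now rescale:
$$\varepsilon^{-2}G_\lambda(\varepsilon^2t,\varepsilon y)=y+\beta t+\gamma y^2+\varepsilon R_\lambda(t,y),$$
where $R_\lambda$ has order at least two and its coefficients are polynomials in $\lambda$. The solution of the rescaled equation is $\tilde Y_\lambda=\varepsilon^{-1}Y_\lambda(\varepsilon^2t,\varepsilon^2\theta)$. Its coefficients are also polynomials in $\lambda$. The minors of order $r+1$ of its coefficient matrix vanish for infinitely many real $\lambda$. They therefore vanish for **all complex** $\lambda$.

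Let $\lambda$ be one of the two nonreal roots of $\varepsilon$. Then $\beta\ne0$, since the Hessian is nondegenerate. Moreover,
$$\tilde Y_\lambda(t,\theta)=\Psi(\theta-\beta t),\qquad\text{where}\qquad\Psi(u)+\gamma\Psi(u)^2=u.$$
The rank bound says that $\Psi,\Psi',\dots,\Psi^{(r)}$ are linearly dependent. So $\Psi$ solves a linear differential equation with constant coefficients, and is entire. If $\gamma\neq0$, however, $\Psi(u)=(\sqrt{1+4\gamma u}-1)/(2\gamma)$ is not entire.

Hence $\gamma$ vanishes at both roots of $\varepsilon$, and Maschke's theorem applies. ∎

### 3.5 The quadric is the whole graph

The quadric of Lemma 3.5 has a point of positive curvature. It is therefore an ellipsoid, an elliptic paraboloid or a hyperboloid of two sheets. Let $\Phi=0$ be its equation, and let $Q$ be the component containing our piece of graph.

The points of $Q$ whose outer normal points strictly downward form the graph of a smooth function $g$, with positive definite Hessian, on an open convex set $\Omega_g$. Let $O\subset\Omega_g$ be the nonempty open set of points near which $f=g$.

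**Lemma 3.6.** $O=\Omega_g$.

*Proof.* For a good $e$, use $(x,q)=(x,g_y)$ as coordinates on $\Omega_g$, and put $h^g:=qy-g$. If $f=g$ on an open set, then $h=h^g$ there. The converse follows by differentiating in $q$.

*A kernel that detects $O$.* Let $z_*\in\overline O\cap\Omega_g$ have its abscissa in $I_e$. By continuity, $h=h^g$ at $z_*$. Let $\Delta(x,q,\eta)$ be the discriminant of the quadratic polynomial $y\mapsto\Phi(x,y,qy-\eta)$.

By tangency, $\eta=h^g(x,q)$ is a root of $\Delta$. At this root, the leading coefficient is $A=-\frac12g_{yy}\,\partial_3\Phi\ne0$, and $\partial_\eta\Delta=4A\,\partial_3\Phi\neq0$. So the root is simple. On a small rectangle $I\times J$ around $z_*$, the kernel
$$\delta(x,q):=\Delta\big(x,q,h(x,q)\big)$$
is continuous and has finite rank, and $O$ corresponds to the interior of $\{\delta=0\}$.

Call an open interval $J'\subset J$ *stable* if every $\delta(x,\cdot)$ that vanishes on an open subinterval of $J'$ vanishes on $J'$. Every open interval contains a stable one: choose a subinterval on which these functions span a space of minimal dimension. Stable subintervals of $I$ are defined symmetrically.

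*If $O\neq\Omega_g$, then $\partial O$ contains an arc.* The set $\partial O\cap\Omega_g$ is infinite. Otherwise $O$ would contain all but finitely many points of $\Omega_g$, and then all of them by convexity and continuity. At most two points of $\overline\Omega$ have their abscissa outside $I_e$. So we can apply the construction at some $z_*\in\partial O$. Then $\delta$ is not identically zero, but it vanishes on a rectangle $I_0\times J_0$ with $J_0$ stable.

Enlarge $I_0$ as far as possible while keeping $\delta=0$ on $I_0\times J_0$. There are two cases.

- An endpoint $x_1$ of $I_0$ lies in $I$. By stability and maximality, the arc $\{x_1\}\times J_0$ does not meet $O$.
- We reach $I_0=I$. Choose a rectangle $I_1\times J_1$, with $I_1$ stable, on which $\delta$ has no zero. Enlarge $J_0$ as far as possible while keeping $\delta=0$ on $I_1\times J_0$. Some endpoint $q_1$ of $J_0$ lies in $J$, and the arc $I_1\times\{q_1\}$ does not meet $O$.

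In both cases we obtain a smooth arc in $\Omega_g\setminus O$ such that $O$ contains a neighborhood of the arc on one side.

*No such arc exists.* Let $v$ be its tangent at some point. Choose a new good direction $e'$ that is not parallel to $v$ and satisfies $D^2g(v,e')\ne0$. After moving the point slightly along the arc, we may assume that its new abscissa lies in $I_{e'}$. Construct the kernel $\delta'$ for $e'$ at this point.

In the new coordinates, the arc is locally the graph of a strictly monotone function $q=\chi(x)$, and $\delta'$ vanishes on one side of it. Let $J'$ be a stable interval in the range of $\chi$. For each $x\in\chi^{-1}(J')$, the function $\delta'(x,\cdot)$ vanishes on a subinterval of $J'$, hence on $J'$. So the open rectangle $\chi^{-1}(J')\times J'$ lies in $O$. But this rectangle meets the arc, a contradiction. ∎

*Proof of Theorem 3.1.* We have assumed that (a) fails. By Lemma 3.6, $f^*=g^*$ on the open set $\nabla g(\Omega_g)$.

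This set is also closed. Indeed, if $\nabla g(z_k)\to\xi$, the points $(z_k,f(z_k))$ are bounded because $f^*$ is finite. Any limit point lies on $Q$ and has outer normal $(\xi,-1)$.

Thus $f^*=g^*$ on $\mathbb R^2$, and every downward direction is an outer normal of $Q$. So $Q$ is a paraboloid with vertical axis or an ellipsoid. These give (b) and (c). ∎

## 4 From the plane to all dimensions

### 4.1 Convex bodies in dimension three

**Proposition 4.1.** *Let $K\subset\mathbb R^3$ be a convex body, and let $m=2$. If $\mathcal G_r$ has positive measure, then $K$ is an ellipsoid or a polytope with at most $4r^2$ facets.*

*Proof.* By Fubini's theorem, there is a symmetric set $U$ of unit vectors, of positive measure, such that each $u\in U$ lies in uncountably many planes of $\mathcal G_r$. Take $u$ as the vertical direction, and let $f_u$ be the function whose graph is the lower boundary of $K$. The kernels of $f_u$ are restrictions of those of $K$. So $f_u$ satisfies (a) or (c) of Theorem 3.1.

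Suppose (c) holds for some $u$, and take $u'\in U\setminus\{\pm u\}$. The half-ellipsoid shares an open piece with the graph of $f_{u'}$, and another with that of $f_{-u'}$. Both functions therefore satisfy (c), with the same ellipsoid. So $K$ is that ellipsoid.

Otherwise (a) holds for every $u\in U$. Choosing $u$ parallel to none of the countably many facets shows that there are at most $4r^2$ of them. If they did not cover $\partial K$, there would be a smooth boundary point outside them. For $u\in U$ not tangent to $K$ at that point, this contradicts (a) for $f_u$ or $f_{-u}$. ∎

### 4.2 Convex constraints

We use the following elementary fact.

> (P) Suppose a function on an open convex set is a polynomial of degree at most $k$ along every line whose direction lies in a given nonempty open set. Then it is a polynomial of degree at most $k$.

Indeed, Lagrange interpolation along a basis of such directions shows that the function is locally, hence globally, a polynomial. A top homogeneous part of degree greater than $k$ would vanish on an open set.

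We also use **Klee's theorem** [5]: a convex body is a polytope if all its two-dimensional projections are polygons.

*Proof of Theorem 1.2.* Part 1 follows from Propositions 2.1 and 2.2. For part 2, by Proposition 2.1, it suffices to show that $K$ is a polyhedron or a convex quadric whenever some $\mathcal G_r$ has positive measure.

*Step 1: two types of subspaces.* Consider flags $N\subset L\subset E$ of dimensions $m-2$, $m$, $m+1$, with $E\cap\operatorname{rec}K=\{0\}$. For $z\in\operatorname{int}K$, let $K(z,N,E)$ be the orthogonal projection of $K\cap(z+E)$ along $N$. It is a three-dimensional convex body that depends continuously on $(z,N,E)$. For $N\subset L'\subset E$, its rank in the direction $L'/N$ is at most $\operatorname{rk}(L')$.

Apply Fubini's theorem on the flag manifold. For almost every $L\in\mathcal G_r$ and almost every pair $(N,E)$ as above, the set $\{L'\in\mathcal G_r:N\subset L'\subset E\}$ has positive two-dimensional measure. Fix such an $L$. By Proposition 4.1, for almost every $(N,E)$ and every $z$, the body $K(z,N,E)$ is an ellipsoid or a polytope with at most $4r^2$ facets. These two classes are disjoint and closed among three-dimensional bodies. So the conclusion holds for all $(z,N,E)$.

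Let $\pi$ be the projection onto $L^\perp$. The subspaces $E$ correspond to the lines of $L^\perp$ that meet the closed pointed cone $\pi(\operatorname{rec}K)$ only at $0$. Call their directions *allowed*. If $K$ is bounded, all directions are allowed. Otherwise $\dim L^\perp\ge2$, and the allowed directions form the complement, in projective space, of a compact convex subset of an affine chart. In both cases they form a nonempty connected open set.

By connectedness, either all the bodies $K(z,N,E)$ are ellipsoids, or all are polytopes. We say that $L$ is of *ellipsoidal* or *polytopal* type. Write $D:=\pi(\operatorname{int}K)$, and let $K_x\subset L$ be the fiber over $x\in D$.

*Step 2: some $L$ is of ellipsoidal type.* Let $\sigma$ be the support function of $(K-z)\cap E$, and let $n\in E$ be normal to $L$. On each three-dimensional subspace of $E$ containing $n$, the odd part of $\sigma$ is linear and the even part is a Euclidean norm. Any two vectors lie in such a subspace. So, on all of $E$, the odd part is linear and the even part satisfies the parallelogram law. Hence $K\cap(z+E)$ is an ellipsoid.

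It follows that the fibers over any allowed line are homothetic ellipsoids. Any two points of $D$ are joined by a polygonal path with allowed directions. So all the fibers have the form (2.2), with a common $S$.

Along each allowed chord of $D$, the center $\bar y$ is affine, and $\kappa$ is quadratic and vanishes at both ends. By (P), $\bar y$ is affine and $\kappa$ is a polynomial of degree at most two. Each smooth point of $\partial D$ is an end of an allowed chord, so $\kappa=0$ on $\partial D$ by density. The polynomial
$$(y-\bar y(x))^\top S(y-\bar y(x))-\kappa(x)$$
is thus negative on $\operatorname{int}K$ and zero on $\partial K$. So $K$ is a convex quadric.

*Step 3: almost every $L\in\mathcal G_r$ is of polytopal type.* For such an $L$, each $K_x$ is a polytope by Klee's theorem. By (2.1), the support functions of all the $K_x$ are linear on the normal cones of one polytope $\sum_iK_{x_i}$. So their facet normals belong to a finite set $\{\nu_1,\dots,\nu_k\}$, and
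$$K_x=\{y:\nu_j^\top y\le b_j(x)\ \text{ for } j\le k\},\qquad b_j(x):=\max_{y\in K_x}\nu_j^\top y.$$

Each $b_j$ is concave. It is piecewise affine along allowed lines, as we see by taking $N\perp\nu_j$. Fix a basis of allowed directions. At almost every $x$, each $b_j$ is differentiable and is affine on a segment centered at $x$ in each basis direction. By concavity, it is then affine near $x$. Hence $K$ is locally polyhedral above a dense open subset of $D$.

The set $K$ has at most countably many facets. Since $m\ge2$, we can choose $L$ of polytopal type so that their normals restrict to nonzero vectors on $L$ with pairwise distinct directions. Each restriction is a facet normal of some $K_x$. So $K$ has finitely many facets.

Suppose these facets do not cover $\partial K$. Choose a smooth point $z\in\partial K$ outside them, and an $L$ of polytopal type that is not contained in the tangent hyperplane at $z$. Then $\pi(z)\in D$, and each neighborhood of $z$ in $\partial K$ projects onto a neighborhood of $\pi(z)$. So $z$ is a limit of boundary points at which $K$ is locally polyhedral. Those points lie on facets, whose union is closed. This is a contradiction, so $K$ is a polyhedron. ∎

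*Proof of Corollary 1.3.* Suppose the cone $K$ is a convex quadric. Each homogeneous part of $\Phi$ vanishes on $\partial K$, and $\partial K$ spans $\mathbb R^d$. So $\Phi$ is a quadratic form. By the proof of Proposition 2.2, it is positive definite on any admissible hyperplane. Its signature is therefore $(d-1,1)$, and $K$ is a Lorentz cone.

The cones listed in the corollary are not polyhedral. They also have a proper face of dimension at least two, which a Lorentz cone does not. ∎

### 4.3 Convex objectives

*Proof of Theorem 1.4.* By Propositions 2.1 and 2.2, it suffices to show that $f$ is quadratic whenever some $\mathcal G_r$ has positive measure.

Use flags $N\subset L\subset E$ of dimensions $m-1$, $m$, $m+1$. For $z\in\mathbb R^d$ and $c_0\in E$, define on the plane $E\cap N^\perp$ the function
$$\bar f(v):=\min_{w\in N}\big(f(z+v+w)-c_0^\top(v+w)\big).$$
It is finite, convex and superlinear. For $N\subset L'\subset E$, its rank in the direction $L'\cap N^\perp$ is at most $\operatorname{rk}(L')+1$.

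Cases (a) and (c) of Theorem 3.1 have bounded domains. So, by Fubini's theorem as above, there is an $L$ such that $\bar f$ is quadratic for almost every $(N,E)$ and all $z,c_0$.

Let $F$ be the restriction of $f(z+\cdot)$ to $E$, so that $\bar f^*(c)=F^*(c_0+c)$. By continuity in $(N,E)$, for every $E\supset L$, the function $F^*$ is a polynomial of degree at most two on every affine plane of $E$ parallel to the line $E\cap L^\perp$. Every line of $E$ lies in such a plane. By (P), $F^*$ is quadratic, and hence so is the finite function $F$.

Finally, every line of $\mathbb R^d$ lies in some $z+E$. By (P) again, $f$ is quadratic. ∎

## 5 Extension to multistage problems

Let $K\subset\mathbb R^d$ be a convex body, let $M$ be an invertible matrix, and let $d=n_1+\dots+n_T$. For independent integrable costs $\mathbf c_t\in\mathbb R^{n_t}$, consider
$$
\min\ \mathbb E\Big[\sum_{t=1}^T\mathbf c_t^\top\mathbf x_t\Big]\qquad\text{s.t.}\quad M(\mathbf x_1,\dots,\mathbf x_T)\in K\ \text{ a.s.},
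$$
where $\mathbf x_t$ depends only on $\mathbf c_1,\dots,\mathbf c_t$. An exact quantization must now preserve every expected cost-to-go function $V_t(x_1,\dots,x_{t-1})$.

**Theorem 5.1.** *Let $d\ge3$. An exact quantization exists for all $M$, all splittings of $d$ and all such costs if and only if the convex body $K$ is a polytope or an ellipsoid. For an ellipsoid, two scenarios per stage suffice.*

*Proof.* For necessity, take $T=2$ and $n_2=2$, and apply Theorem 1.2. A random cost on the fixed coordinates $x_1$ contributes only through its mean, so it makes no difference whether one is included.

For polytopes, sufficiency is the multistage quantization theorem of [3], with the history $(x_1,\dots,x_t)$ as the state. That theorem gives an exact quantization for stagewise independent integrable costs and deterministic bounded polyhedral constraints.

For an ellipsoid, a Cholesky factorization writes the feasible set as $\{\bar x+\Lambda u:\|u\|\le1\}$, with $\Lambda$ lower triangular. We show by backward induction that
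$$V_t=\ell_t(u_{<t})-\gamma_t\sqrt{1-\|u_{<t}\|^2},$$
with $\ell_t$ affine and $\gamma_t\ge0$. This holds at $T+1$, with $\ell_{T+1}=0$ and $\gamma_{T+1}=0$.

At stage $t$, the coefficient of $u_t$ in the affine part of the objective is $\mathbf g_t=\Lambda_{tt}^\top\mathbf c_t+\nabla_{u_t}\ell_{t+1}$. Minimizing over $u_t$ by the Cauchy–Schwarz inequality gives the claimed form, with
$$\gamma_t=\mathbb E\Big[\sqrt{\|\mathbf g_t\|^2+\gamma_{t+1}^2}\Big].$$
The function $\ell_t$ depends on $\mathbf c_t$ only through its mean. As in Proposition 2.2, two scenarios match both this mean and $\gamma_t$. ∎

## 6 Conclusion

Under the hypotheses of Theorems 1.2 and 1.4, exact quantization for all costs, on a set of recourse matrices of positive measure, occurs in exactly three cases:

- polyhedral constraints;
- a single convex quadric constraint;
- a quadratic objective with linear equality constraints.

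**Perspectives.**

- Does exact quantization of the standard Gaussian alone, for every recourse matrix, force the same conclusion?
- When the rank is infinite, how does the best approximation error with $n$ scenarios depend on the boundary of $K$?
- Special recourse matrices can have finite rank, for instance when the fibers are Minkowski combinations of finitely many fixed bodies. Which ones do so for the semidefinite cone?

## References

[1] L. J. Billera and B. Sturmfels. Fiber polytopes. *Annals of Mathematics*, 135:527–549, 1992.

[2] C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.

[3] M. Forcier, S. Gaubert and V. Leclère. Exact quantization of multistage stochastic linear problems. *SIAM Journal on Optimization*, 34, 2024. See also hal-02929361 and the talk *Multistage Stochastic Linear Problem and Polyhedral Geometry*, 2021.

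[4] M. Forcier and V. Leclère. Generalized adaptive partition-based method for two-stage stochastic linear programs: geometric oracle and analysis. *Operations Research Letters*, 50, 2022.

[5] V. Klee. Some characterizations of convex polyhedra. *Acta Mathematica*, 102:79–107, 1959.

[6] H. Maschke. On superosculating quadric surfaces. *Transactions of the American Mathematical Society*, 3:482–484, 1902.

[7] L. Mathis and C. Meroni. Fiber convex bodies. *Discrete & Computational Geometry*, 70, 2023.

[8] K. Nomizu and U. Pinkall. Cubic form theorem for affine immersions. *Results in Mathematics*, 13:338–362, 1988.

[9] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[10] H. A. Simon. Dynamic programming under uncertainty with a quadratic criterion function. *Econometrica*, 24:74–81, 1956.

[11] V. Soltan. Characteristic properties of ellipsoids and convex quadrics. *Aequationes Mathematicae*, 93, 2019.

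[12] H. Theil. A note on certainty equivalence in dynamic planning. *Econometrica*, 25:346–349, 1957.

[13] D. W. Walkup and R. J.-B. Wets. Lifting projections of convex polyhedra. *Pacific Journal of Mathematics*, 28:465–475, 1969.
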